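# Balanced Causal Cuts Do Not Iterate: Tight Depth Bounds for Split-and-Merge Causation Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge methods such as SADA learn a causal structure by cutting the variable set recursively, until every subproblem has at most $\theta$ variables. A structure with $n$ variables and in-degree $d$ always has a balanced first cut, which suggests a recursion of logarithmic depth. We determine the true worst-case depth. When the tests behind a cut condition only on variables of the current subproblem, it is $\Theta(dn/\theta)$, for all $d\ge2$ and $d+1\le\theta\le n/2$. The lower bound holds even with error-free tests and full knowledge of the structure. Peeling off one small subproblem at a time is therefore optimal, and on some structures every recursion that keeps its cuts balanced is left with a subproblem of $\Omega(n)$ variables. We also show that logarithmic depth is attainable on shallow structures, including the random ones used to evaluate SADA. For strongly connected autoregressive time series, we find the exact threshold at which the depth jumps from logarithmic to linear.

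## 1 Introduction

Causation discovery is often needed in domains with many variables and few samples. Solvers that are accurate on ten variables may be unusable on a thousand. A standard remedy is to divide the variables into small overlapping subproblems, solve these separately, and merge the answers.

The SADA framework of Cai, Zhang and Hao [1] divides by *causal cuts*. It uses conditional independence tests to find a partition $(C,V_1,V_2)$ with no edge between $V_1$ and $V_2$. It then recurses on $V_1\cup C$ and $V_2\cup C$ until at most $\theta$ variables remain. Theorem 1 of [1] states that, for in-degree at most $d$, a cut can be found in which both sides hold at least a $1/(2d+2)$ fraction of the variables. If this could be repeated, the recursion would finish after $O(d\log(n/\theta))$ levels.

A subproblem, however, is not another instance of the same problem. The discarded variables become hidden causes of the remaining ones, and they destroy the independences that later cuts need. This raises a basic question: *how deep must the recursion be, when its cuts are chosen as well as possible?* The depth counts the splitting rounds that remain sequential with unlimited processors, and the merges that a partial result may have to pass through.

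We prove that the worst-case answer is $\Theta(dn/\theta)$, with absolute constants (Theorem 4). The upper bound comes from the least balanced strategy, which repeatedly removes a few final variables together with their parents. The lower bound shows that nothing is better, and for $d=2$ it uses graphs of total degree three. It follows that the balance of the first cut cannot be sustained: on suitable structures, every recursion with that balance stops at a subproblem containing a constant fraction of all variables (Theorem 5).

The obstruction needs long causal paths. It is absent from the simulated structures of [1], which admit logarithmic depth (Theorem 2). It is present in every strongly connected first-order autoregressive system of $w$ series. There the depth is logarithmic in the time horizon if $\theta\ge w$, and linear if $\theta<w$ (Theorem 3).

Section 2 reviews earlier work. Section 3 defines split trees. Section 4 gives the upper bounds and the time series threshold. Section 5 proves the worst-case lower bound, and Section 6 concludes.

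## 2 Related Work

Xie and Geng [2] introduced recursive structure learning with cuts satisfying $V_1\perp V_2\mid C$, and proved that the partial results can be merged correctly. SADA [1] asks only for pairwise independences across the cut, and its bound on a single cut is the closest predecessor of our results. Li et al. [3] recently extended the method of [2] to latent variables, choosing cuts by a score that favors balance. Our lower bounds cover all three methods, and our upper bounds use only the stricter cuts of [2], [3]. To our knowledge, no lower bound on the optimal depth beyond the trivial logarithmic one was known.

Other methods divide the variables by different rules [4] or along a given superstructure [5], and lie outside our model. Recursive elimination [6] removes one variable at a time. The peeling strategy in Theorem 1 is a block version of this familiar idea, and the new point is its optimality.

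That marginalization creates inseparable pairs is classical. The paths in Lemmas 2 and 3 are inducing paths in the sense of [7], [8]. Two large sets with no edge between them are studied in graph theory as bi-holes. The bounds of [9] show that a first cut can have sides of size $\Omega(n\log d/d)$ when $n$ is large. The tight dependence on $d$ therefore cannot come from bounding each cut separately.

Finally, we use *grates*, introduced by Valiant [10] for circuit lower bounds. Schnitger [11] constructed grates with linearly many edges; see also [12]. Lemma 4 is a form of his theorem. The Appendix proves that form, so that the paper is self-contained.

## 3 Split Tree Framework

### 3.1 Preliminaries

Let $G=(V,E)$ be a directed acyclic graph (DAG) on $n$ variables, each with at most $d\ge1$ parents. We assume faithfulness, causal sufficiency and error-free tests, so conditional independence coincides with d-separation in $G$.

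Every vertex counts as its own descendant. A path is *open* given $Z$ if its interior non-colliders lie outside $Z$ and each of its colliders has a descendant in $Z$. We write $A\perp B\mid Z$ if no path between $A$ and $B$ is open given $Z$. A set is *ancestral* if it contains the parents of its members. We write $[k]=\{1,\dots,k\}$.

### 3.2 Framework

**Definition 1** (Cut). A *cut* of $S\subseteq V$ is a partition $(C,V_1,V_2)$ of $S$ whose *sides* $V_1,V_2$ are nonempty. The cut is

- *causal* if no edge joins the two sides;
- *testable* if for all $u\in V_1$ and $v\in V_2$ there is $Z\subseteq S\setminus\{u,v\}$ with $u\perp v\mid Z$;
- *joint* if $V_1\perp V_2\mid C$.

Joint cuts are testable, and testable cuts are causal. Every cut returned by the search algorithm of [1] is testable. A causal cut need not be testable: consider $u\leftarrow z\to v$ with $S=\{u,v\}$.

**Definition 2** (Split Tree). A *split tree* is a rooted binary tree of subsets of $V$. Its root is $V$, and each internal node $S$ has children $V_1\cup C$ and $V_2\cup C$ for a testable cut of $S$. It is a *$\theta$-tree* if every leaf has at most $\theta$ variables. The least depth of a $\theta$-tree is denoted by $D(G,\theta)$.

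Moving to a child *discards* one side of the cut. Since the sides are disjoint, any subset of an internal node has at least half of its elements in one of the children. In particular, $D(G,\theta)\ge\log_2(n/\theta)$.

### 3.3 Valid Cuts and Confounded Sets

The first lemma supplies cuts, and the second obstructs them.

**Lemma 1.** *A cut of an ancestral set $S$ is joint if no edge goes from $V_1$ to $S\setminus V_1$ and no edge goes from $V_2$ to $V_1$.*

*Proof.* Take a shortest path between the sides that is open given $C$. Its vertices are ancestors of its ends or of $C$, so they lie in $S$. By minimality its interior vertices lie in $C$, and so are colliders. The path is thus a single edge or has the form $v_1\to v\leftarrow v_2$ with $v\in C$. The hypotheses exclude both. ∎

**Definition 3** (Confounded Set). A set $U\subseteq S$ is *confounded in $S$* if some $z\notin S$ has, for every $u\in U$, a directed path to $u$ that meets $S$ only in $u$.

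**Lemma 2.** *A set that is confounded in a node of a $\theta$-tree has at most $\theta$ elements.*

*Proof.* Let $U$ be confounded in $S$, and take distinct $u,v\in U$. Let $z'$ be the last vertex on the path to $u$ that also lies on the path to $v$. The path $u\leftarrow\cdots\leftarrow z'\to\cdots\to v$ has no collider and no interior vertex in $S$. Hence no testable cut puts $u$ and $v$ on opposite sides. So $U$ lies in one child of $S$, where it is still confounded. By induction it lies in a leaf. ∎

## 4 Analysis of Splitting Strategies

In this section we construct split trees, first for arbitrary structures and then for two natural families. All of these trees use joint cuts only.

### 4.1 Effectiveness of Peeling

**Theorem 1.** *Let $d+1\le\theta\le n$. Then $D(G,\theta)\le 2(d+1)n/\theta$. If arbitrary causal cuts were allowed in place of testable ones, depth $\lceil(2d+4)\ln(n/\theta)\rceil$ would suffice.*

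*Proof.* Fix a topological order. Given $S$ with $|S|>\theta$ and an integer $k$, let $V_1$ be the last $k$ variables of $S$, let $C$ be their parents in $S\setminus V_1$, and let $V_2$ be the rest. No edge joins $V_1$ and $V_2$, and $|V_1\cup C|\le(d+1)k$.

For the first claim, take $k=\lfloor\theta/(d+1)\rfloor\ge\theta/(2d+2)$ and let $S$ be an initial segment of the order. The cut is joint by Lemma 1. One child is a leaf, and the other is an initial segment that is shorter by $k$. The depth is at most $\lceil(n-\theta)/k\rceil\le n/k$.

For the second claim, take $k=\lfloor|S|/(d+2)\rfloor\ge|S|/(2d+4)$. Both sides have at least $k$ variables, so both children have size at most $(1-1/(2d+4))|S|$. ∎

Two nonadjacent variables are separated by the parents of the later one. The logarithmic bound therefore applies when tests may condition on variables *outside* the subproblem. Section 5 shows that it fails when they may not.

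### 4.2 Effectiveness on Shallow Structures

Define weights by $\omega(v)=1+2\sum_{u\to v}\omega(u)$, and put $\omega(S)=\sum_{v\in S}\omega(v)$.

**Theorem 2.** *We have $D(G,d+1)\le\log_{6/5}\omega(V)$. In particular:*

1. *If every directed path has at most $h$ edges, then $D(G,d+1)=O(\log n+h\log(2d))$.*
2. *If each variable in turn chooses at most $d$ parents uniformly among the earlier ones, as in the structure generator of [1], then $D(G,d+1)\le(2d+2)\log_{6/5}n$ with probability at least $1-1/n$.*

*Proof.* Let $S$ be ancestral with $|S|>d+1$. Each non-sink $u$ of $G[S]$ contributes $2\omega(u)$ to the weight of a child in $S$. So the sinks carry at least half of $\omega(S)$.

If one sink $v$ has weight at least $\omega(S)/6$, take $V_1=\{v\}$ and let $C$ be its parents. Otherwise, add sinks to $V_1$ until its weight first reaches $\omega(S)/6$. This weight is below $\omega(S)/3$, so the remaining sinks form a side $V_2$ of weight above $\omega(S)/6$.

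In both cases the cut is joint by Lemma 1. Each child either has at most $d+1$ variables, or is ancestral with weight at most $\frac56\omega(S)$. Internal nodes have weight at least 2, and the depth bound follows.

For part 1, $\omega(v)\le\sum_{j=0}^h(2d)^j\le2(2d)^h$. For part 2, let $W_i\ge i$ be the weight of the first $i$ variables. Then

$$\mathbb E\,W_{i+1}\le\Big(1+\frac{2d}{i}\Big)\mathbb E\,W_i+1\le\Big(1+\frac1i\Big)^{2d+1}\mathbb E\,W_i .$$

Thus $\mathbb E\,W_n\le n^{2d+1}$, and Markov's inequality finishes the proof. ∎

### 4.3 Exact Threshold on Time Series

Let $\Sigma$ be a strongly connected digraph on $[w]$ with a loop at every vertex and in-degree at most $d$, loops included. Its *unrolling* $G_T$ has vertex set $[T]\times[w]$, and an edge $(t,x)\to(t+1,y)$ whenever $x\to y$ in $\Sigma$. It describes $w$ interacting series, each of which depends on its own previous value.

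**Theorem 3.** *Let $T\ge2$ and $\theta\ge d+1$.*

1. *If $\theta\ge w$, then $D(G_T,\theta)\le\lceil\log_2T\rceil+w$.*
2. *If $\theta<w$, then $D(G_T,\theta)\ge T/\big(2w^2(\theta+2)^{w-1}\big)$.*

*For fixed $\Sigma$ and $\theta$, the optimal depth is thus $\Theta(\log T)$ in the first case and $\Theta(T)$ in the second.*

*Proof.* For part 1, cut a time interval by taking $C$ to be the variables at its middle time. A path from earlier to later times must leave $C$ along an outgoing edge, so the cut is joint. After $\lceil\log_2T\rceil$ levels, each subproblem spans two times. Now split off the later variables one by one, each with its parents as $C$. These cuts are joint by the local Markov property, and at most $w$ of them are needed.

For part 2, fix a $\theta$-tree. For a node $S$ and a time $t$, let $N_x$ count the variables $(s,x)\in S$ with $s\ge t$. Call $S$ *full from $t$* if every $N_x$ is positive. Such a node is internal, since $w>\theta$. Put $M=w(\theta+2)^{w-1}$.

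**(a) If $\sum_xN_x\ge M$, then $S$ is full from $t$.** Let $x\to y$ in $\Sigma$. The times $s\ge t$ with $(s,x)\notin S$ form at most $N_x+1$ intervals. For each such interval $I$, the variables $(s+1,y)\in S$ with $s\in I$ are confounded by $(\min I,x)$, so there are at most $\theta$ of them. Every other variable $(s,y)$ counted by $N_y$ has $s=t$, or has $(s-1,x)$ counted by $N_x$. Hence

$$N_y+1\le(\theta+2)(N_x+1).$$

If some $N_x$ is zero, strong connectivity gives $N_y<(\theta+2)^{w-1}$ for all $y$. This proves (a).

**(b) If $S$ is full from $t$, it meets every window of $w$ consecutive times before $t$.** Suppose that it misses such a window. By strong connectivity and the loops, a variable at the first time of the window reaches all $w$ variables at its last time. Follow each series onward to its first variable in $S$. These $w>\theta$ variables are confounded, contrary to Lemma 2.

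Now let $S$ be full from $t>2Mw$. By (b), it has at least $2M$ variables from time $t-2Mw$ on. One child keeps at least $M$ of them, and by (a) that child is full from $t-2Mw$. The root is full from $T$, so there is an internal node at depth $\lfloor(T-1)/(2Mw)\rfloor$. The depth is therefore at least $T/(2Mw)$.

The matching bounds are $D\ge\log_2(wT/\theta)$ and Theorem 1. ∎

For example, a directed ring of eleven series has in-degree two. It needs linear depth at the value $\theta=10$ used in [1], and logarithmic depth at $\theta=11$. The slope in part 2 is exponentially small in $w$, so the tight bound requires a different construction.

## 5 Analysis under Worst-Case Structures

The hard structure is a chain of $\Theta(n/\theta)$ slices, each with $\Theta(\theta)$ variables. One set of edges ensures that wearing down a slice takes $\Omega(d)$ levels (Section 5.1). Another ensures that the slices can only be worn down one after another, from the last to the first (Section 5.2). Section 5.3 multiplies the two effects.

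We use one probabilistic estimate. For subsets $A,B$ of an $N$-element set and independent uniform permutations $\pi_1,\dots,\pi_k$ of that set,

$$\Pr\big(\pi_j(A)\cap B=\emptyset\text{ for all }j\big)\le(1-|B|/N)^{k|A|}\le e^{-k|A||B|/N}.\tag{1}$$

### 5.1 Effects of In-Degree

A single cut of $N$ variables may have sides of order $N\log d/d$. The next lemma shows that the sustained rate can be held to order $N/d$, because discarded variables obstruct later cuts.

**Lemma 3.** *For every $\alpha\in(0,1]$ there is $\kappa\in(0,1]$ with the following property. For all integers $0\le d'\le N$, there is a DAG $F$ on $[N]$, with increasing edges and in-degree at most $d'$, such that in every split tree of every DAG containing $F$, each node starts a downward path that*

- *has $\lfloor\kappa d'\rfloor$ steps or ends earlier at a leaf, and*
- *discards at most $\alpha N$ vertices of $F$ in total.*

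*Proof.* The statement is trivial when $d'<1/\kappa$. By taking $\kappa$ small, we may assume that $d'$ is large in terms of $\alpha$. Put

$$\varepsilon=\frac\alpha6,\quad K=\frac3\varepsilon,\quad k=\Big\lfloor\frac{d'-1}8\Big\rfloor,\quad M=\lceil\sqrt k\,\rceil,\quad m=\frac NM,\quad s=\Big\lceil\frac{KN}k\Big\rceil .$$

Then $s\le2KN/k$ and $m\ge\sqrt k/2$. As $k\to\infty$, both $s\ln(ek)$ and $\ln M$ are $o(m)$, uniformly in $N$. In particular we may assume $s\le\varepsilon m$.

**Construction.** Divide $[N]$ into consecutive blocks $X_1,\dots,X_M$ with sizes between $m/2$ and $2m$. Choose $k$ random permutations of $[N]$, and $k$ random permutations of each union of three consecutive blocks. Join $x$ to $\pi(x)\ne x$ for each chosen $\pi$, and join $x$ to $x+1$. Direct all edges upward. The in-degree is at most $8k+1\le d'$.

With positive probability the following both hold.

- **(P1)** For every $s$-set $A$ and every block $X$, fewer than $\varepsilon m$ vertices of $X\setminus A$ have no neighbor in $A$.
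- **(P2)** Any two disjoint $s$-sets within three consecutive blocks are joined by an edge.

Indeed, there are at most $(eN/s)^s\le(ek)^s$ sets of size $s$. By (1), the two failure probabilities are at most

$$M\,2^{2m}(ek)^s e^{-K\varepsilon m}\le e^{-m+o(m)}\qquad\text{and}\qquad M(ek)^{2s}e^{-ks^2/(6m)}\le Me^{-s(M-2\ln(ek))}.$$

Both tend to zero. Fix an $F$ satisfying (P1) and (P2).

**Claim.** *If at least $2\varepsilon m$ vertices of $X_p$ lie outside $S$, then every testable cut of $S$ has a side with fewer than $3s$ vertices in $X_p\cup\dots\cup X_M$.*

Suppose that the sides meet this union in sets $A$ and $B$, each of size at least $3s$. Let $f_A$ be the index of the block containing the $s$-th smallest element of $A$, and $l_A$ that of its $s$-th largest element. More than $s$ elements of $A$ lie in blocks $f_A,\dots,l_A$. Define $f_B,l_B$ likewise.

If $l_A\le f_B+1$ and $l_B\le f_A+1$, all four indices lie within three consecutive values. Then (P2) gives an edge across the cut, which is impossible. So by symmetry we may assume $l_A\ge f_B+2$. Put $j=f_B+1>p$. There are $s$-sets $B_0\subseteq B$ before block $X_j$ and $A_0\subseteq A$ after it.

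By (P1), more than $\varepsilon m\ge s$ vertices of $X_p\setminus S$ have a child in $A_0$. Let $Z_0$ consist of $s$ of them. By (P1) again, fewer than $2\varepsilon m<|X_j|$ vertices of $X_j$ lack a parent in $B_0$ or a parent in $Z_0$. We obtain a path

$$b\to v\leftarrow z\to a,\qquad b\in B,\quad v\in X_j,\quad z\notin S,\quad a\in A_0.\tag{2}$$

Since $v<a$, there is also a directed path $b\to v\to v+1\to\cdots\to a$.

Let $Z\subseteq S\setminus\{a,b\}$. If $Z$ misses the directed path, that path is open. Otherwise $v$ has a descendant in $Z$, and (2) is open. So the cut is not testable, and the claim follows.

**Descent.** At a node $S$, call a block *marked* if at least $2\varepsilon m$ of its vertices lie outside $S$. Let $X_p$ be the first marked block, with $p=M+1$ if there is none. Choose a child as follows.

1. If some side has fewer than $s$ vertices of $F$, discard that side.
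2. Otherwise, discard a side with fewer than $3s$ vertices in $X_p\cup\dots\cup X_M$. The claim provides one.

In case 2, each side has fewer than $\varepsilon m$ vertices in every block, by (P1) applied to the opposite side.

Each step discards fewer than $3s$ vertices of $F$, apart from those that case 2 takes from unmarked blocks. One block loses fewer than $3\varepsilon m$ vertices in this way over the whole descent: fewer than $2\varepsilon m$ before the last such step, and fewer than $\varepsilon m$ in it. Hence $t$ steps discard at most

$$3\varepsilon mM+3st\le\frac{\alpha N}2+\frac{6KNt}k$$

vertices of $F$. This is at most $\alpha N$ for $t\le\alpha k/(12K)$. Since $k\ge d'/9$, it suffices to take $\kappa\le\alpha/(108K)$. ∎

### 5.2 Effects of Hidden Common Causes

We next arrange that a nearly discarded slice confounds the following one. A single common parent would not do, because the recursion could keep that one variable. We need a common cause that survives whichever small set is kept.

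**Lemma 4** (Schnitger [11]; see the Appendix). *There are an integer $\Delta\ge1$ and a constant $\gamma\in(0,1]$ such that, for every $w\ge1$, some DAG $H_w$ on $[w]$ with total degree at most $\Delta$ has the following property. Whenever $|R|<\gamma w$, some vertex of $H_w-R$ has at least $\gamma w$ descendants in $H_w-R$.*

Fix $d\ge2$ and $d+1\le\theta\le n/2$. Table 1 lists the parameters. Its first four rows are absolute constants.

**Table 1. Parameters of the construction**

| Notation | Value | Role |
|---|---|---|
| $q$ | $\lceil6/\gamma^2\rceil$ | edges from a track to the next slice |
| $\lambda$ | $2q+2\Delta$ | variables per track |
| $\alpha$ | $\gamma/(2\lambda)$ | input to Lemma 3 |
| $\kappa$ | given by Lemma 3 | rate of descent |
| $w$ | $\lceil4\theta/\gamma\rceil$ | tracks per slice |
| $r$ | $\lfloor n/(\lambda w)\rfloor$ | number of slices |

Assume for now that $r\ge1$. Since $4^we^{-q\gamma^2w/4}<1$, estimate (1) gives permutations $\pi_1,\dots,\pi_q$ of $[w]$ such that

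$$|A|\ge\gamma w\quad\Longrightarrow\quad\Big|[w]\setminus\bigcup_j\pi_j(A)\Big|<\frac{\gamma w}4.\tag{3}$$

Each slice has one *track* for each $x\in[w]$. A track is a directed path consisting of $q$ entries, $\Delta$ in-ports, $\Delta$ out-ports and $q$ exits, in this order. Its *core* is the track without its entries. We add three kinds of edges.

1. For each edge $x\to y$ of $H_w$ and each slice, add an edge from an out-port of track $x$ to an in-port of track $y$. Use each port at most once.
2. Add an edge from the $j$-th exit of track $x$ in slice $i<r$ to the $j$-th entry of track $\pi_j(x)$ in slice $i+1$.
3. Order each slice track by track, following a topological order of $H_w$. In this order, place on it the graph $F$ of Lemma 3 with $N=\lambda w$ and $d'=d-2$.

Pad with isolated variables to reach $n$. The result is a DAG of in-degree at most $d$. When $d=2$, the graph $F$ has no edges and the total degree is at most three.

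A track is *live* in $S$ if its core meets $S$. Let $\ell_i(S)$ be the number of live tracks in slice $i$.

**Lemma 5.** *Let $S$ be a node of a $\theta$-tree of this DAG, and let $1\le i<r$. If $\ell_{i+1}(S)\ge\gamma w/2$, then $\ell_i(S)\ge\gamma w$.*

*Proof.* Suppose that the set $R$ of live tracks in slice $i$ has size below $\gamma w$. Lemma 4 gives $x\notin R$ whose descendant set $A$ in $H_w-R$ has size at least $\gamma w$. Let $z$ be the first core variable of track $x$ in slice $i$. Paths in $H_w-R$ correspond to directed paths through cores that miss $S$. So $z$ reaches every exit of every track in $A$ without meeting $S$.

By (3), more than $\gamma w/4\ge\theta$ live tracks of slice $i+1$ receive an edge from one of these exits. On each such track, continue from the receiving entry to the first variable of $S$. This variable exists because the core follows all the entries. We obtain a confounded set with more than $\theta$ elements, contrary to Lemma 2. ∎

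The factor of two in Lemma 5 is what drives the lower bound. While a slice declines from $\gamma w$ to $\gamma w/2$ live tracks, the slice before it cannot begin the same decline.

### 5.3 Overall Evaluation

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all integers $d\ge2$ and $d+1\le\theta\le n/2$,*

$$c\,\frac{dn}\theta\ \le\ \max_G D(G,\theta)\ \le\ 3\,\frac{dn}\theta,$$

*where $G$ ranges over DAGs with $n$ variables and in-degree at most $d$. The upper bound uses only joint cuts. For $d=2$, the lower bound is attained with total degree at most three.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, put $t=\max\{1,\lfloor\kappa(d-2)\rfloor\}$. Since $\max\{1,\lfloor y\rfloor\}\ge(y+1)/3$ for $y\ge0$, we have $t\ge\kappa d/6$.

Suppose first that $r\ge1$, and take any $\theta$-tree of the DAG of Section 5.2. A node with $\ell_i\ge\gamma w/2$ has at least $2\theta$ variables, so it is internal.

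We claim that $t$ levels below any node with $\ell_i\ge\gamma w$, there is a node with $\ell_i\ge\gamma w/2$. If $t=1$, choose one variable of the node from each live core of slice $i$, and move to a child that keeps at least half of them. If $t>1$, follow the path of Lemma 3 for slice $i$. It discards at most $\alpha\lambda w=\gamma w/2$ variables of that slice. So $\ell_i\ge\gamma w/2$ throughout, and the path does not end early.

The root has $\ell_r=w\ge\gamma w$. Apply the claim with $i=r$. If $r>1$, Lemma 5 shows that the node reached has $\ell_{r-1}\ge\gamma w$, so the claim applies again. Continuing through all slices gives depth at least $rt$.

If $r=0$, take instead $G=F$ with $N=n$ and $d'=d-2$. Every node on the path of Lemma 3 from the root has at least $(1-\alpha)n>\theta$ variables. Hence the depth is at least $t$.

In both cases, using $w\le5\theta/\gamma$,

$$D(G,\theta)\ge t\max\{1,r\}\ge\frac{\kappa d}6\cdot\frac n{2\lambda w}\ge\frac{\kappa\gamma}{60\lambda}\cdot\frac{dn}\theta .\qquad∎$$

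For fixed $d$ and $\theta$, Theorems 1 and 4 give an exponential gap. Causal cuts finish in $O(\log n)$ levels, whereas cuts that can be tested inside the subproblem may need $\Omega(n)$.

We now return to balance. Call a cut of $S$ *$\beta$-balanced* if both sides have at least $\beta|S|/d$ variables. The cuts in Theorem 1 of [1] are $\frac13$-balanced when $d\ge2$.

**Theorem 5.** *For every $\beta\in(0,1]$ there is $\rho$ such that, for all $d\ge2$ and $n\ge\rho(d+1)$, some DAG with $n$ variables and in-degree at most $d$ has the following property. Every split tree with only $\beta$-balanced cuts has a leaf with more than $n/\rho$ variables.*

*Proof.* Choose $\rho\ge2$ so that $cx>1+\beta^{-1}\ln x$ for all $x\ge\rho$. Put $\theta=\lfloor n/\rho\rfloor$ and $x=n/\theta\ge\rho$. Theorem 4 gives a DAG with $D(G,\theta)\ge cdx$.

Suppose that it has a $\theta$-tree with only $\beta$-balanced cuts. A node at depth $j$ has at most $ne^{-\beta j/d}$ variables. Truncating the tree therefore gives a $\theta$-tree of depth at most

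$$\lceil(d/\beta)\ln x\rceil\le d(1+\beta^{-1}\ln x)<cdx,$$

a contradiction. ∎

However its balanced cuts are chosen, the recursion thus reaches a subproblem of linear size that has no further balanced cut. The constant $\rho$ does not depend on $d$. On the same structure, peeling reaches subproblems of only $d+1$ variables.

## 6 Conclusion

We have shown that split-and-merge recursion has worst-case depth $\Theta(dn/\theta)$. Bounded in-degree guarantees small subproblems and a balanced first cut, but it does not guarantee a balanced recursion. Logarithmic depth returns when causal paths are short, or when tests may condition on discarded variables. The latter is a concrete change available to designers of such methods.

The constant in Theorem 4 is very small, and we have not optimized it. The upper bounds are existence statements, with cuts chosen from knowledge of $G$. It remains open how cheaply the trees of Theorem 2 can be found from tests, and whether one structure can attain the lower bound for all $\theta$ at once.

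## References

[1] R. Cai, Z. Zhang, and Z. Hao, "SADA: A general framework to support robust causation discovery with theoretical guarantee," arXiv:1707.01283, 2017. Earlier version in *Proc. ICML*, 2013.

[2] X. Xie and Z. Geng, "A recursive method for structural learning of directed acyclic graphs," *J. Mach. Learn. Res.*, vol. 9, pp. 459–483, 2008.

[3] Z. Li, F. Xie, S. Nie, X. Guo, R. Wang, and H. Zhang, "A recursive decomposition framework for causal structure learning in the presence of latent variables," arXiv:2605.10651, 2026.

[4] H. Zhang et al., "Learning causal structures based on divide and conquer," *IEEE Trans. Cybern.*, vol. 52, 2022.

[5] A. Shah, A. DePavia, N. Hudson, I. Foster, and R. Stevens, "Causal discovery over high-dimensional structured hypothesis spaces with causal graph partitioning," *Trans. Mach. Learn. Res.*, 2025.

[6] E. Mokhtarian, S. Elahi, S. Akbari, and N. Kiyavash, "Recursive causal discovery," arXiv:2403.09300, 2024.

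[7] T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *Proc. UAI*, 1990.

[8] T. Richardson and P. Spirtes, "Ancestral graph Markov models," *Ann. Statist.*, vol. 30, pp. 962–1030, 2002.

[9] M. Axenovich, J.-S. Sereni, R. Snyder, and L. Weber, "Bipartite independence number in graphs with bounded maximum degree," *SIAM J. Discrete Math.*, vol. 35, 2021.

[10] L. G. Valiant, "Graph-theoretic arguments in low-level complexity," in *Proc. MFCS*, 1977.

[11] G. Schnitger, "On depth-reduction and grates," in *Proc. FOCS*, 1983.

[12] M. M. Klawe, "Shallow grates," Tech. Rep. 92-3, University of British Columbia, 1992.

## Appendix: Proof of Lemma 4

Following the plan of [11], we first build a sparse graph whose long paths survive deletions, and then derive a grate from it.

We use one sampling fact twice. If each of at most $2^{aN}$ sets has probability at least $p$, then some $\lceil aN/p\rceil$ points from the support meet all of them. Indeed, independent samples fail with probability at most $2^{aN}e^{-aN}<1$.

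Let $k$ be large, $N=k2^k$ and $\delta=6^{-4}/16$. Choose an even integer $L$ with $\sqrt N\le L\le2^{2k/3}$.

**Step 1: long paths.** We construct a DAG $B$ with $N$ vertices and $O(N)$ edges such that $B-R$ has a directed path on $L$ vertices whenever $|R|\le\delta N$.

The vertices form *clouds* of size $k$, indexed by $\{0,1\}^k$. Draw a pair $(x,y)$ as follows. Choose $i\in[k]$ and $p\in\{0,1\}^{i-1}$ uniformly. Extend $p0$ and $p1$ independently and uniformly to strings $s$ and $s'$. Then choose $x$ and $y$ independently and uniformly from their respective clouds.

Every such pair goes upward in lexicographic order. The laws of $x$ and $y$ average to the uniform law, so the pair meets a set $R$ with probability at most $2|R|/N$.

We claim that every $g:\{0,1\}^k\to[L]$ satisfies

$$\Pr\big(g(s)\ge g(s')\big)\ge6^{-4}.\tag{4}$$

Condition on $(i,p)$, and let $\eta$ be the conditional probability of this event. For a uniform string $\sigma$, with entropy $\mathsf H$ in bits, we show that

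$$\mathsf H(\sigma_i\mid g(\sigma),\ \sigma_{<i}=p)\le2\eta^{1/4}.$$

This is trivial if $\eta\ge1/16$. Otherwise, let $\tau$ be the least integer with $\Pr(g(s)\ge\tau)\le\sqrt\eta$. Then $\Pr(g(s)\ge\tau-1)>\sqrt\eta$, and independence gives $\Pr(g(s')<\tau)\le\sqrt\eta$. Comparing $g(\sigma)$ with $\tau$ thus predicts $\sigma_i$ with error at most $\sqrt\eta$. Fano's inequality gives the bound, since the binary entropy of $u$ is at most $2\sqrt u$.

The chain rule and concavity now give

$$k/3\le k-\log_2L\le\mathsf H(\sigma\mid g(\sigma))\le2k\,(\mathbb E\eta)^{1/4},$$

which is (4).

Take any such $g$, any sets $U,W$ that each contain at least half of every cloud, and any $R$ with $|R|\le\delta N$. The event that $x\in U\setminus R$, $y\in W\setminus R$ and $g(s)\ge g(s')$ has probability at least $6^{-4}/4-2\delta=2\delta$. There are at most $L^{2^k}8^N\le2^{4N}$ such events. Choose $O(N)$ pairs that meet all of them as the edges of $B$.

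Suppose that $|R|\le\delta N$ and $B-R$ has no path on $L$ vertices. Let $f(x)\in[L]$ be the number of vertices on a longest path of $B-R$ ending at $x$, with $f=1$ on $R$. Let $g$ be an integer median of $f$ on each cloud. Let $U$ and $W$ be the sets where $f$ is at least and at most that median, respectively. Some edge $x\to y$ of $B-R$ then has $f(x)\ge f(y)$, which is impossible.

**Step 2: many descendants.** Take two copies $B$ and $B'$, and put $t=\lceil\delta N/(2L)\rceil\le\sqrt N$. For each set $R$ of at most $\delta N/2$ vertices, fix disjoint $L$-vertex paths $P_1,\dots,P_t$ in $B-R$ and $P'_1,\dots,P'_t$ in $B'-R$. Step 1 supplies them greedily, since $|R|+(t-1)L\le\delta N$.

For $J\subseteq[t]^2$ with $|J|\ge t^2/2$, the set

$$\bigcup_{(i,j)\in J}P_i\times(\text{first half of }P'_j)$$

has density at least $t^2L^2/(4N^2)\ge\delta^2/16$ in $V(B)\times V(B')$. There are at most $2^{3N}$ choices of $(R,J)$. Add $O(N)$ edges from $B$ to $B'$ that meet all these sets.

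For every such $R$, more than half of the pairs $(i,j)$ now have an edge from $P_i$ to the first half of $P'_j$. So the first vertex of some $P_i$ reaches at least $(t/2)(L/2)\ge\delta N/8$ vertices while avoiding $R$.

**Step 3: bounded degree and all sizes.** The graph has at most $aN$ edges, for an absolute constant $a$. At most $\delta N/4$ vertices have degree above $\Delta=\lceil8a/\delta\rceil$. Delete all edges at these vertices. The conclusion of Step 2 still holds whenever $|R|\le\delta N/4$, as one sees by adding these vertices to $R$.

For $w$ at least a large constant $w_0$, take the largest $k$ with $2N\le w$, so that $w<8N$. Pad with isolated vertices to obtain $H_w$. The lemma then holds for every $\gamma\le\delta/64$.

Finally, take $\gamma=\min\{\delta/64,1/w_0\}$. For $w<w_0$ we have $\gamma w<1$, so $R$ is empty and the edgeless graph suffices. ∎
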